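# The Price of Label Noise under Clean-Label Attacks: $\log^2 T$ Is Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Heinzler [Hei25] gave a learner for thresholds under clean-label injections and Random Classification Noise of rate $\eta$. It knows the marginal distribution, makes at most one expected misclassification, and abstains on $O(\log^2T/(1-2\eta)^2)$ clean samples. We determine how far this guarantee extends when the marginal is unknown. Every class of infinite Littlestone dimension then forces $\Omega(\log^2T)$ abstentions, even if $T^{0.99}$ misclassifications are allowed. We match this bound against adaptive adversaries and Massart noise for every class of finite *star depth*, including unions of intervals and segments in $\mathbb R^p$. For thresholds the bounds also match as $\eta\to1/2$. It follows that the optimal total error of every nontrivial class is $\Theta(1)$, $\Theta(\log T)$, $\Theta(\log^2T)$ or $\Omega(\sqrt T)$.

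# 1 Introduction

## 1.1 Introduction

How much evidence does a learner need before it commits to a prediction, if any label may be flipped and any point may come from an adversary? Without noise, thresholds can be learned with no mistakes and $O(\log T)$ abstentions on clean samples, whatever the distribution [GHMS23]. The noisy learner of [Hei25] pays a second logarithm. It also needs the marginal distribution, and it is specific to thresholds. Which of these costs belong to the problem, and which to the algorithm?

We first show that the second logarithm cannot be removed when the marginal is unknown. The adversary hides the clean data in one of polynomially many identical-looking blocks, and the learner must be nearly certain in all of them.

We then identify exactly the classes for which $\log^2T$ is enough. For a fixed noise level and an unknown marginal, the optimal expected sum of misclassification and abstention error is as follows.

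| Class $\mathcal F$ | Optimal error |
|---|---|
| finite, with at least two hypotheses | $\Theta(1)$ |
| infinite, finite Littlestone dimension | $\Theta(\log T)$ |
| infinite Littlestone dimension, finite star depth | $\Theta(\log^2T)$ |
| infinite star depth | $\Omega(\sqrt T)$ |

The third row is our main result. The other rows adapt known arguments and show that its scope is exact. The hard part is the upper bound, because an adaptive adversary can arrange its points so that a wrong hypothesis fits the noise perfectly. This is the failure of uniform convergence that [Hei25] names as the obstacle to more general classes.

## 1.2 Overview

Chapter 2 introduces the setting, reviews earlier work and proves the lower bound. Chapter 3 reduces star depth to a condition on pairs of points, constructs the learner, and derives the table. Chapter 4 lists what remains open.

# 2 Limits in the Noisy Setting

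## 2.1 Literature for the Noisy Setting

### 2.1.1 Setting

Let $\mathcal F\subseteq\{0,1\}^{\mathcal X}$ and $\eta\in(0,1/2)$. Nature fixes a distribution $\mathcal D$ on $\mathcal X$, a target $f^*\in\mathcal F$, and flip probabilities $\eta(x)\le\eta$. This is *Massart noise*, and the case $\eta(x)\equiv\eta$ is *Random Classification Noise* (RCN). The learner knows $\mathcal F$, $\eta$ and the horizon $T\ge2$. Unless stated otherwise, it does not know $\mathcal D$. Each round $t$ proceeds as follows.

1. The adversary either injects a point $x_t$, or declares the round *clean*, after which $x_t\sim\mathcal D$ is drawn independently of the past. The learner is never told which happened.
2. The learner sees $x_t$ and outputs $\hat y_t\in\{0,1,\perp\}$, where $\perp$ is an abstention.
3. The learner receives $y_t$, which is $f^*(x_t)$ flipped with probability $\eta(x_t)$ by a fresh coin.

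An *adaptive* adversary knows $\mathcal D$, $f^*$ and the whole past. An *oblivious* adversary chooses its rounds and points in advance, possibly at random. We assume that the sets defined below are measurable, which is automatic for countable $\mathcal X$.

#### Objective

The misclassification and abstention errors are
$$\mathrm{Mis}_T=\sum_{t=1}^T\mathbf 1\{\hat y_t=1-f^*(x_t)\},\qquad \mathrm{Abs}_T=\sum_{t=1}^T\mathbf 1\{t\text{ is clean and }\hat y_t=\perp\}.$$
We write $R_T(\mathcal F)$ for the minimax value of $\mathbb E(\mathrm{Mis}_T+\mathrm{Abs}_T)$.

Under RCN, $(1-2\eta)\mathbb E(\mathrm{Mis}_T)$ is the expected excess error over $f^*$ on the rounds where the learner predicts. The formula displayed in [Hei25] also subtracts the errors of $f^*$ on abstained rounds, so our upper bounds apply to it as well. Our lower bounds concern $\mathrm{Mis}_T$, which gives no credit for abstaining and is the quantity controlled by the proof in [Hei25].

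**Definition 2.1 (Star depth).** A *star* of size $s\ge2$ consists of distinct points $z_1,\dots,z_s$ with labels $b_1,\dots,b_s$. Its $i$-th *leaf* in a class $V$ is
$$\{f\in V: f(z_i)\ne b_i\text{ and }f(z_l)=b_l\text{ for all }l\neq i\}.$$
Set $\mathrm{sd}_s(\emptyset)=-1$, and $\mathrm{sd}_s(V)\ge0$ for $V\neq\emptyset$. For $j\ge 0$, set $\mathrm{sd}_s(V)\ge j+1$ if some star of size $s$ has $\mathrm{sd}_s\ge j$ at every leaf. The class $\mathcal F$ has *finite star depth* if $\mathrm{sd}_s(\mathcal F)<\infty$ for some $s$.

The star number of [HY15] is finite exactly when $\mathrm{sd}_s(\mathcal F)=0$ for some $s$. Also $\mathrm{sd}_2(\mathcal F)\le\operatorname{Ldim}(\mathcal F)$, where $\operatorname{Ldim}$ is the Littlestone dimension [Lit88].

#### Notation

Logarithms are natural. A point or round is *positive* or *negative* according to its label under $f^*$. We write
$$V[x,z]=\{f\in V:f(x)=1,\ f(z)=0\},\qquad \kappa=(1-2\eta)\log\frac{1-\eta}{\eta}.$$
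Thus $\kappa$ is the Kullback–Leibler divergence between the two label distributions under RCN. For $\eta\ge1/4$ we have $\kappa\le4(1-2\eta)^2$.

### 2.1.2 Related Work

#### On Clean-Label Injections

The model is due to Goel, Hanneke, Moran and Shetty [GHMS23], who obtain logarithmic error for unions of intervals without noise. For an unknown marginal, Edelman and Goel [EG26] prove an $\Omega(\sqrt T)$ lower bound for a class of VC dimension one. Yu and Blanchard [YB26] prove a trade-off between the two errors, and Blanchard et al. [BEG+26] determine the worst-case trade-off for VC classes against oblivious adversaries. All of these results assume noiseless labels. We take the device of hiding one clean block from [EG26].

#### On Noise

The closest result is the threshold theorem of [Hei25]. Montasser [Mon26] allows arbitrary labels and an unknown marginal, and obtains $\tilde O(T^{2/3})$ for both errors on classes with suitable brackets. To our knowledge, no polylogarithmic bound with noise and an unknown marginal was available for a class of infinite Littlestone dimension, and no lower bound of order $\log^2T$ was known.

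#### On Stars and Inference

Trees of stars, in an infinite form, appear in universal active learning [HKMV24]. Atminas [Atm17] decomposes bipartite graphs without large induced matchings or co-matchings into chains, and we use his theorem in Corollary 3.13. Lowering a rank at each mistake goes back to [Lit88]. Property (P) below resembles inference dimension [KLMZ17], which [EG26] applies to noiseless injections.

## 2.2 The Second Logarithm Is Necessary

**Theorem 2.2.** Let $\operatorname{Ldim}(\mathcal F)=\infty$, let $\beta\in(0,1]$, and consider RCN with $T\ge T_0(\beta,\eta)$. Suppose a learner has $\mathbb E(\mathrm{Mis}_T)\le T^{1-\beta}$ for every distribution, target and oblivious adversary. Then for some such choice,
$$\mathbb E(\mathrm{Abs}_T)\ge\frac{\beta^2\log^2T}{100\,\kappa}.$$

We start with a standard change of measure and then analyze a single block.

**Lemma 2.3.** If $\mathrm{KL}(P\|Q)\le K$, then $P(E^c)+2e^{2K}Q(E)\ge1/2$ for every event $E$.

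*Proof.* Data processing gives $K\ge P(E)\log(1/Q(E))-\log2$. Hence $P(E)\ge1/2$ implies $Q(E)\ge e^{-2K}/4$. ∎

**Lemma 2.4.** Let $K>0$ and $N\ge\kappa n/K$. Draw $\theta$ uniformly from $\{0,\dots,N\}$. Present $n$ independent uniform points of $\{1,\dots,N\}$, labeled by $\mathbf 1\{x\le\theta\}$ with RCN. The expected numbers $a$ of abstentions and $m$ of misclassifications of any learner satisfy
$$a+3e^{2K}m\ge\frac K{8\kappa}\log\frac n{\lceil2K/\kappa\rceil}.$$

*Proof.* Fix $t$ with $\lceil2K/\kappa\rceil\le t\le n$, and put $w=\lfloor NK/(\kappa t)\rfloor$. Then $NK/(2\kappa t)\le w\le N/2$.

Take $\theta\le N-w$ and $\theta<x\le\theta+w$. The laws of the first $t-1$ rounds under $\theta$ and $\theta+w$ have divergence $(t-1)w\kappa/N\le K$. By Lemma 2.3,
$$P_\theta(\hat y_t\ne0\mid x_t=x)+2e^{2K}P_{\theta+w}(\hat y_t=0\mid x_t=x)\ge\tfrac12.$$
The first event is an abstention or a misclassification, and the second is a misclassification. Sum over the $(N-w+1)w$ pairs $(\theta,x)$ and divide by $N(N+1)$. The contributions $a_t,m_t$ of round $t$ then satisfy
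$$a_t+3e^{2K}m_t\ge\frac w{4N}\ge\frac K{8\kappa t}.$$
Summing over $t$ proves the claim. ∎

*Proof of Theorem 2.2.* Set
$$n=\lceil T^{\beta/2}\rceil,\quad J=\lfloor T/n\rfloor,\quad K=\tfrac\beta4\log T,\quad N=\lceil\kappa n/K\rceil.$$
A class of infinite Littlestone dimension contains, for every $q$, points $z_1,\dots,z_q$ and hypotheses $f_1,\dots,f_q$ with $f_j(z_i)=\mathbf 1\{i\le j\}$ (Shelah; see [ALMM19]). We may therefore work with thresholds on $\{0,\dots,N\}^J$ in lexicographic order.

Draw the threshold $(\theta_1,\dots,\theta_J)$ uniformly. Let $\mathcal D_j$ be uniform on the points
$$(\theta_1,\dots,\theta_{j-1},i,0,\dots,0),\qquad 1\le i\le N.$$
Such a point has true label $\mathbf 1\{i\le\theta_j\}$. The stream consists of $J$ blocks, where block $j$ has $n$ independent draws from $\mathcal D_j$. Leftover rounds inject a fixed point.

For any $j$, an oblivious adversary produces this stream with $\mathcal D=\mathcal D_j$, by leaving block $j$ clean and injecting everything else. The law of the stream does not depend on which $j$ is used.

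Let $a_j,m_j$ be the expected numbers of abstentions and misclassifications in block $j$. Since $\sum_jm_j\le T^{1-\beta}$ and $J\ge T^{1-\beta/2}/4$, some block has $m_j\le4T^{-\beta/2}=4e^{-2K}$. Everything before this block is independent of $\theta_j$, so Lemma 2.4 gives
$$a_j\ge\frac K{8\kappa}\log\frac n{\lceil2K/\kappa\rceil}-12=(1-o(1))\frac{\beta^2\log^2T}{64\kappa}.$$
Make this the clean block, and fix a threshold for which the expected abstention error is at least its average. ∎

The analysis in [Hei25] concludes that, with probability $1-1/T$, the learner never contradicts $f^*$. For that guarantee, the second logarithm is necessary even with a known marginal and no adversary.

**Corollary 2.5.** Consider thresholds on $[0,1]$ with the uniform marginal, RCN and no injections. If $P(\mathrm{Mis}_T>0)\le1/T$ for every target and $T\ge T_0(\eta)$, then $\mathbb E(\mathrm{Abs}_T)\ge\log^2T/(100\kappa)$ for some target.

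*Proof.* Take $n,K,N$ as above with $\beta=1$. Apply Lemma 2.4 to the first $n$ rounds, with thresholds $\theta/N$ and points $\lceil Nx_t\rceil$. Here $m\le n/T\le2e^{-2K}$. ∎

# 3 Attaining the Lower Bound

The analysis in [Hei25] treats the points as fixed before the noise is drawn. The following example shows why an adaptive adversary calls for a different method.

**Example 3.1.** For the uniform marginal, the learner of [Hei25] first collects $\Theta(\log T)$ points in $[1/3,2/3]$. It then discards every threshold whose empirical error exceeds the minimum by more than $1/2-\eta$.

Let $f^*=\mathbf 1\{\cdot\le0.9\}$ and $\eta>1/4$. The adversary bisects $[1/3,2/3]$, moving right after a label $1$ and left after a label $0$. Some threshold then has empirical error zero, while all thresholds in $[2/3,1]$ have empirical error close to $\eta>1/2-\eta$. With probability tending to one, they are all discarded. The adversary now injects $0.8$ in every remaining round, and the learner misclassifies it each time.

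## 3.1 From Stars to Pairs

Our learner uses implications between two points at a time. The next quantity measures how often these can fail.

**Definition 3.2 (Pair rank).** Let $k\ge2$. Set $\mathrm{rk}_k(\emptyset)=-1$, and $\mathrm{rk}_k(V)\ge0$ for $V\ne\emptyset$. For $j\geq0$, set $\mathrm{rk}_k(V)\ge j+1$ if there are *witnesses* $z_1,\dots,z_k$ with $\mathrm{rk}_k(V[z_a,z_b])\ge j$ for all $a\ne b$.

Both $\mathrm{sd}_s$ and $\mathrm{rk}_k$ are monotone under inclusion and nonincreasing in their subscript.

**Example 3.3.**

- Thresholds have $\mathrm{rk}_2=0$.
- Unions of $d$ intervals have $\mathrm{rk}_{4d+2}\le2d$. Given at most $4d$ labeled points, two witnesses lie in the same gap, and one of their two unequal labelings adds a label change. At most $2d$ changes are possible.
- Segments in $\mathbb R^p$ have $\mathrm{rk}_6\le4$. Two restrictions fix two positive points, which leaves intervals on one line.
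- Axis-aligned rectangles in $\mathbb R^2$ have infinite star depth. Consider $[0,a]\times[0,b]$ with $(a,b)$ in an open box, and place $s$ points labeled $0$ on the antidiagonal of that box. Every leaf contains a smaller open box of corners.

**Theorem 3.4.** $\mathcal F$ has finite star depth if and only if $\mathrm{rk}_k(\mathcal F)<\infty$ for some $k$.

*Proof.* A star of size $2k$ has $k$ points with the same label, and these serve as witnesses. Hence $\mathrm{rk}_k\ge\mathrm{sd}_{2k}$.

For the converse we use two facts, both proved by induction on $j$.

(a) If $\mathrm{sd}_s(V)\ge j$, the same holds for a subclass of at most $s^j$ hypotheses. Take the union of such subclasses over the leaves.

(b) If $\mathrm{sd}_{qs}(V_1\cup\dots\cup V_q)\ge j$, then $\mathrm{sd}_s(V_i)\ge j$ for some $i$. Indeed, each of the $qs$ leaves meets some $V_i$ in a class with $\mathrm{sd}_s\ge j-1$. Keep $s$ points whose leaves share the index $i$.

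We show by induction on $j$ that for every $s$ there are $k,d$ such that $\mathrm{rk}_k(V)\ge d$ implies $\mathrm{sd}_s(V)\ge j$. The case $j=0$ is trivial. For the step, put $N=4^s$ and $S=2^Ns$, and let $k',d'$ work for $(S,j)$. Take
$$k=\max\{k',\,2^{NS^j}+1\},\qquad d=d'+N.$$

Let $V_1=V$ with $\mathrm{rk}_k(V)\ge d$. For $l=1,\dots,N$ we construct points $a_l,a_l'$, a class $V_{l+1}$ and a finite class $G_l$ of size at most $S^j$. Choose $k$ witnesses of $\mathrm{rk}_k(V_l)\ge d-l+1$. By pigeonhole, two of them, $a_l$ and $a_l'$, satisfy $g(a_l)=g(a_l')$ for every $g\in G_1\cup\dots\cup G_{l-1}$. Put $V_{l+1}=V_l[a_l,a_l']$. The opposite restriction has $\mathrm{rk}_{k'}\ge d'$, so by (a) we may choose
$$G_l\subseteq V_l[a_l',a_l],\qquad |G_l|\le S^j,\qquad \mathrm{sd}_S(G_l)\ge j.$$

After the construction, use (b) to pick $G_l'\subseteq G_l$ with $\mathrm{sd}_s(G_l')\ge j$ whose members all agree on $a_1,\dots,a_N$. Color each pair $l<m$ by the common value of $G_l'$ on $a_m$ and $a_m'$. Ramsey's theorem gives a monochromatic set $I$ of size $s$.

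Suppose the color is $1$, and let $l\in I$. Members of $G_l'$ are $0$ on $a_l$. They are $1$ on $a_m$ for $m\in I$ with $m>l$, by the color, and for $m<l$, because $G_l'\subseteq V_{m+1}$. So $(a_l)_{l\in I}$, labeled $1$, is a star whose leaves contain the classes $G_l'$. If the color is $0$, use $(a_l')_{l\in I}$, labeled $0$. In both cases $\mathrm{sd}_s(V)\ge j+1$. ∎

## 3.2 Learning Classes of Finite Star Depth

Fix $k$ with $r=\mathrm{rk}_k(\mathcal F)<\infty$, and call $\mathrm{rk}_k$ the *rank*. Put
$$\varepsilon=\frac{1-2\eta}4,\qquad L=\Big\lceil\frac{(4r+k+7)\log(T+1)}{2\varepsilon^2}\Big\rceil .$$
For nonempty $V\subseteq\mathcal F$, write $x\preceq_Vz$ if $V[x,z]$ has smaller rank than $V$. For a target in $V$, this says that if $x$ is positive then so is $z$, unless the target lies in a class of smaller rank. The relation need not be transitive. Two points are *$V$-comparable* if it holds in at least one direction. Definition 3.2 gives:

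> **(P)** Among any $k$ points, repetitions allowed, two are $V$-comparable.

We build a *filter* that accepts or rejects each round before seeing its label. It should accept few positive rounds and reject few clean negative rounds.

Without noise, one would follow the implications and pass to a class of smaller rank at every mistake. With noise, a mistake looks like a flipped label. Every accepted round therefore starts copies of the filter, its *children*, which assume that this round was a mistake. Most of these assumptions are false. Children are consulted only through *lists* of past rounds whose labels indicate that they contain real mistakes.

Some lists depend on the current point, and the adversary can forge these as in Example 3.1. However, lists can only cause rejections, and rejecting an injected point is free. A clean point is independent of the past noise, so its lists are reliable.

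**States.** A *state* is a pair $\sigma=(V,\tau)$ with $0\le\tau\le T$ and
$$V=\mathcal F[x_{u_1},x_{v_1}]\cdots[x_{u_j},x_{v_j}],\qquad u_i,v_i\le\tau,$$
where every restriction strictly lowers the rank. The indices and $\tau$ form its *name*. A nonempty state has $j\le r$, so there are at most $(T+1)^{2r+1}$ such names. The *root* is $(\mathcal F,0)$. Each state accepts or rejects each round $t>\tau$. A round is *recorded by $\sigma$* if both $\sigma$ and the root accept it.

In the next three definitions, $\sigma=(V,\tau)$ is nonempty, and $(U,\tau')$ ranges over the nonempty states with $\tau'\ge\tau$.

**Certificates.** Fix $(U,\tau')$ and rounds $u,v\le\tau'$. Consider the selection rule

- **(C)** select the rounds $w>\tau'$ with $x_u\preceq_Vx_w$ and $x_w\preceq_Ux_v$.

Once the first $L$ selected rounds have passed, they form a *certificate* for $\sigma$ if at least half of their labels are $0$. From then on, this certificate *covers* every point $x\preceq_Vx_u$.

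**Children.** When $\sigma$ accepts a round $t$, the point $x_t$ will be covered. Choose a covering certificate $\Lambda$ by a fixed rule, and let $u$ be its index as above. The $2L$ *children of $t$ in $\sigma$* are
$$L\text{ copies of }(V[x_t,x_u],t),\qquad\text{and}\qquad(V[x_u,x_w],t)\ \text{ for }w\in\Lambda.$$
All are states of smaller rank. Round $t$ *objects* to a later round if at least an $\varepsilon/4$ fraction of its children reject that round.

**Lists.** Fix $(U,\tau')$ and a point $x$. Among the past rounds $w>\tau'$ recorded by $\sigma$, select by one of the following rules:

- **(L1)** $x_z\preceq_Ux_w$, for a fixed round $z\le\tau'$;
- **(L2)** $x\preceq_Ux_w$, and $x_w$ is $U$-incomparable to $x_h$ for all $h\in H$, for a fixed set $H$ of at most $k$ rounds $\le\tau'$.

A *list for $(\sigma,x)$* is any initial segment of such a selection with at least $L$ members.

> **Algorithm 1.** In round $t$, after receiving $x_t$, the filter proceeds as follows.
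>
> 1. Every empty state accepts.
> 2. Process the nonempty states $\sigma=(V,\tau)$ with $\tau<t$ in order of increasing rank. The state $\sigma$ accepts exactly when both conditions hold:
>    - some certificate for $\sigma$ covers $x_t$;
>    - in every list $\Lambda$ for $(\sigma,x_t)$, fewer than $|\Lambda|/2$ members both have label $1$ and object to $t$.
> 3. The filter accepts if the root accepts.
>
> The learner runs this filter, and a second one on $\{1-f:f\in\mathcal F\}$ with labels $1-y_t$. It predicts $0$ if the first accepts, otherwise $1$ if the second accepts, and otherwise $\perp$.

**Theorem 3.5.** Let $\mathrm{rk}_k(\mathcal F)=r<\infty$. There is $C=C(k,r,\eta)$ such that, under Massart noise, for every distribution and adaptive adversary, Algorithm 1 satisfies
$$P(\mathrm{Mis}_T>C\log T)\le\frac1T,\qquad\mathbb E(\mathrm{Abs}_T)\le C\log^2T.$$
If $r=0$, then $P(\mathrm{Mis}_T>0)\le1/T$ and $\mathbb E(\mathrm{Abs}_T)\le C_k\log^2T/(1-2\eta)^2$.

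For thresholds and $\eta\in[1/4,1/2)$, this matches Theorem 2.2 with $\beta=1$ up to an absolute constant. The complemented class has the same rank, so it suffices to analyze the first filter. We fix $\mathcal D$ and $f^*$ throughout.

### Controlling the Noise

A set $\Lambda$ of rounds is *fair* if at most $(1/2-\varepsilon)|\Lambda|$ of its labels are flipped. For the analysis only, let **(L3)** be rule (L2) with the condition $x\preceq_Ux_w$ replaced by $f^*(x_w)=1$.

Let $\mathcal G$ be the event that, for all rules (C), (L1) and (L3), every initial segment of length at least $L$ is fair. Call round $t$ *spoiled* if some state has an unfair list of type (L2) at $x_t$.

**Lemma 3.6.** $P(\mathcal G^c)\le1/(2T)$, and the expected number of spoiled clean rounds is at most $1$.

*Proof.* Fix the names and indices that specify a rule, and for (L2) also fix $x$. Whether the names describe nonempty states is known by the end of round $\tau'$. If they do not, the rule selects nothing.

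Whether round $w$ is selected is determined before its noise is drawn, and each flip has conditional probability at most $1/2-2\varepsilon$. By the Azuma–Hoeffding inequality, the probability that $n$ rounds are selected and the first $n$ are unfair is at most $e^{-2\varepsilon^2n}$.

There are at most $(T+1)^{4r+k+2}$ rules of each type. A union bound over these rules and over $L\le n\le T$ gives failure probability at most $(T+1)^{-4}$ per type. Hence $P(\mathcal G^c)\le3(T+1)^{-4}\le1/(2T)$.

Let $S_t$ be the set of points that would spoil round $t$. It is determined before that round, and $P(x\in S_t)\le(T+1)^{-4}$ for every fixed $x$. By Fubini's theorem,
$$P(t\text{ is clean and spoiled})\le\mathbb E\,\mathcal D(S_t)\le(T+1)^{-4}.$$
Summing over $t$ finishes the proof. ∎

The learner does not know which relations $\preceq_U$ can be trusted. We now single out one that can.

Start with $U=\mathcal F$. Call round $t$ a *break* if, among the rounds after the previous break and up to $t$, there are a positive $u$ and a negative $v$ with $x_u\preceq_Ux_v$. In that case replace $U$ by $U[x_u,x_v]$, which contains $f^*$ and has smaller rank.

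There are at most $r$ breaks. They divide the other rounds into at most $r+1$ *epochs*. In an epoch with class $U$,

> **(S)** $x_u\preceq_Ux_v$ implies $f^*(x_u)\le f^*(x_v)$, for all rounds $u,v$ of the epoch.

Moreover, $(U,\tau')$ is a state whenever $\tau'$ is at least the round just before the epoch.

### Accepted Positive Rounds

Let $Z(\sigma)$ be the set of positive rounds recorded by $\sigma$. Put $\delta=\varepsilon/16$ and
$$M_0=0,\qquad M_j=r+(r+1)\,\delta^{-k}\max\{2L,\ 8M_{j-1}/\varepsilon^2\}.$$

**Lemma 3.7.** On $\mathcal G$, every state $\sigma=(V,\tau)$ of rank at most $j$ with $f^*\in V$ has $|Z(\sigma)|\le M_j$.

*Proof.* Let $w\in Z(\sigma)$, with certificate $\Lambda$ and index $u$. If $u$ is negative, then $f^*\in V[x_w,x_u]$. If $u$ is positive, then $f^*\in V[x_u,x_{w'}]$ for every negative $w'\in\Lambda$. There are at least $\varepsilon L$ such rounds $w'$, because $\Lambda$ is fair and at least half of its labels are $0$. In either case, at least an $\varepsilon/2$ fraction of the children of $w$ contain $f^*$.

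For $j=0$ all children are empty, so $Z(\sigma)=\emptyset$. Now let $j\ge1$. If $w$ does not object to a later $t\in Z(\sigma)$, then at least an $\varepsilon/4$ fraction of its children contain $f^*$ and record $t$. By induction:

> **(∗)** Each $w\in Z(\sigma)$ fails to object to at most $4M_{j-1}/\varepsilon$ later members of $Z(\sigma)$.

Fix an epoch with class $U$, and let $P_0\neq\emptyset$ be the part of $Z(\sigma)$ in it. Start with $P=P_0$ and $H=\emptyset$. As long as some $h\in P$ has at least $\delta|P|$ later members of $P$ that are $U$-incomparable to it, add $h$ to $H$ and replace $P$ by the set of all those members.

The members of $H$ are pairwise incomparable, so by (P) there are at most $k-1$ steps. The final set $P$ has size $p\ge\delta^{k-1}|P_0|$, and each of its members has fewer than $\delta p$ later incomparable members. Let $\tau'$ be the largest of $\tau$, the round before the epoch, and the elements of $H$. Then $P$ is an initial segment of the selection (L3) with parameters $(U,\tau')$ and $H$.

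Assume $\delta p>2L$. We show that some member of $Z(\sigma)$ fails to object to at least $\varepsilon\delta p/2$ later members.

*Case 1: some $z\in P$ has at least $\delta p$ later members $w\in P$ with $x_z\preceq_Ux_w$.*

Apply (L1) with the state $(U,z)$ and the round $z$. It selects at least $\delta p$ rounds of the epoch, all positive by (S). The first $L$ of them form a list $\Lambda$ at each of the others, of which there are at least $\delta p/2$.

By fairness, at least $(1/2+\varepsilon)L$ members of $\Lambda$ have label $1$. Each of the other rounds was accepted by $\sigma$, so at least $\varepsilon L$ members of $\Lambda$ did not object to it. Averaging over $\Lambda$ gives the claim.

*Case 2: there is no such $z$.*

Then each $w\in P$ has fewer than $2\delta p$ later members $t\in P$ for which $x_t\preceq_Ux_w$ fails. Let $P'$ be the first $\lfloor p/2\rfloor$ members of $P$, and let $P''$ be the rest. At most $4\delta|P'||P''|$ pairs $(w,t)\in P'\times P''$ fail. By Markov's inequality, at least $p/4$ rounds $t\in P''$ satisfy
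$$|\Lambda_t|\ge(1-8\delta)|P'|\ge L,\qquad\text{where }\Lambda_t=\{w\in P':x_t\preceq_Ux_w\}.$$

For such $t$, the set $\Lambda_t$ is a list of type (L2) for $(\sigma,x_t)$. Indeed, $t$ is positive, so by (S) every round that (L2) selects up to $\max P'$ is positive, and hence lies in $P'$.

Since $P'$ is fair, at least $(1/2+\varepsilon-8\delta)|P'|=(1/2+\varepsilon/2)|P'|$ members of $\Lambda_t$ have label $1$. As $\sigma$ accepted $t$, at least $\varepsilon|P'|/2$ of them did not object. Averaging over $P'$ gives a member that fails to object to at least $\varepsilon p/8\ge\varepsilon\delta p/2$ rounds.

In both cases (∗) yields $\delta p\le8M_{j-1}/\varepsilon^2$. Therefore $|P_0|\le\delta^{-k}\max\{2L,8M_{j-1}/\varepsilon^2\}$. Summing over the epochs and adding the breaks gives $M_j$. ∎

### Rejected Clean Rounds

Put $\alpha=1/(4k^2)$.

**Lemma 3.8.** Let $Q$ be a distribution and let $V\subseteq\mathcal F$ be nonempty. The set of $z$ with $Q\{x:x\preceq_Vz\}<\alpha$ has $Q$-mass at most $1/4$. The same holds with the relation reversed.

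*Proof.* Suppose the set has mass $q>0$, and draw $k$ independent points from $Q$ conditioned on it. Each ordered pair is related with probability at most $\alpha/q$. By (P), some pair is always related, so $1\le k^2\alpha/q$. ∎

A *random state* is a state $(V,\tau)$ such that $\tau$ is a stopping time and the name is determined by the end of round $\tau$. Let $\mathrm{Unc}(\sigma)$ count the clean negative rounds after $\tau$ whose point is not covered for $\sigma$. Set $\mathrm{Unc}(\sigma)=0$ if $V$ is empty.

**Lemma 3.9.** Every random state $\sigma$, whether or not it contains $f^*$, satisfies
$$\mathbb E\big(\mathbf 1_{\mathcal G}\mathrm{Unc}(\sigma)\big)\le A_0:=1+\frac3\alpha\Big(\frac{\log T}\alpha+r+1\Big)\Big(2+\frac L{\alpha^2}\Big).$$

*Proof.* Divide the time after $\tau$ into stages. At the start of a stage, let $B$ be the set of uncovered negative points, and let $U$ be the current class in the construction of the epochs. If $\mathcal D(B)\le1/T$, stop. The uncovered set only shrinks, so the remaining expected contribution is at most $1$.

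Otherwise put $Q=\mathcal D(\cdot\mid B)$, and call a clean round with point in $B$ a *hit*. Every round of the stage counted by $\mathrm{Unc}(\sigma)$ is a hit. Successive hits are independent draws from $Q$, because the adversary commits before each draw. To complete the last stage, we append clean rounds after time $T$.

Let $u,v$ be the first two hits, and put $W=\{x:x_u\preceq_Vx\text{ and }x\preceq_Ux_v\}$. The stage is *good* if
$$Q\{x:x\preceq_Vx_u\}\ge\alpha\qquad\text{and}\qquad Q(W)\ge\alpha^2.$$
A stage that is not good ends at $v$. A good stage ends when $L$ further hits have fallen in $W$. Given the past, a stage has at most $2+L/\alpha^2$ hits in expectation.

By Lemma 3.8, with probability at least $1/2$ both $\{x:x\preceq_Vx_u\}$ and $Y=\{x:x_u\preceq_Vx\}$ have $Q$-mass at least $\alpha$. Then $x_v\in Y$ with probability at least $\alpha$. Given this, Lemma 3.8 for $Q(\cdot\mid Y)$ and $U$ shows that $Q(W\mid Y)\ge\alpha$ with probability at least $3/4$. So each stage is good with conditional probability at least $\alpha/3$.

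Consider a good stage that ends by time $T$ and contains no break. Rule (C) with the state $(U,v)$ and the rounds $u,v$ selects at least $L$ rounds within the stage. Since $v$ is negative, (S) shows that all of them are negative, including the injected ones. On $\mathcal G$, the first $L$ therefore form a certificate. It covers at least an $\alpha$ fraction of the mass of $B$.

Consequently, on $\mathcal G$, every stage that starts by time $T$ is preceded by at most $g=\alpha^{-1}\log T+r$ good stages. Among the stages with at most $g$ good predecessors, at most $g+1$ are good. The expected number of these stages is thus at most $3(g+1)/\alpha$. Whether a stage is one of them is known at its start, so we may multiply by the bound on its expected number of hits. ∎

### Proof of Theorem 3.5

*Misclassification error.* A wrong prediction $0$ is a member of $Z(\text{root})$. By Lemma 3.7, on $\mathcal G$ there are at most $M_r$ of these. The same holds for the second filter, so
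$$P(\mathrm{Mis}_T>2M_r)\le1/T.$$
The ratio $M_r/L$ is bounded in terms of $k,r,\eta$, and $M_0=0$.

*Abstention error.* Let $\mathrm{Rej}(\sigma)$ count the clean, negative, unspoiled rounds that $\sigma$ rejects. Suppose that $\mathcal G$ holds and that $\sigma$ rejects such a round although its point is covered. Then in some fair list, at least half of the members have label $1$ and object. At least $\varepsilon L$ of these are unflipped, so they belong to $Z(\sigma)$. Each of them has at least $\varepsilon L/2$ children that reject the round. Hence, on $\mathcal G$,
$$\mathrm{Rej}(\sigma)\le\mathrm{Unc}(\sigma)+\frac2{\varepsilon^2L^2}\sum_{w\in Z(\sigma)}\ \sum_{\sigma'\text{ child of }w\text{ in }\sigma}\mathrm{Rej}(\sigma').$$

Even when $f^*\notin V$, we have $Z(\sigma)\subseteq Z(\text{root})$, so the double sum has at most $2LM_r$ terms. If $\sigma$ is a random state, then so is the $\ell$-th child of the $i$-th member of $Z(\sigma)$, for fixed $i$ and $\ell$. We take it to be an empty state at time $T$ if that member does not exist.

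Empty states reject nothing. By Lemma 3.9 and induction, every random state of rank at most $j$ therefore satisfies $\mathbb E(\mathbf 1_{\mathcal G}\mathrm{Rej}(\sigma))\le A_j$, where
$$A_j=A_0+\frac{4M_r}{\varepsilon^2L}A_{j-1}\qquad(j\ge1).$$
The coefficient is bounded in terms of $k,r,\eta$, so $A_r=O(L\log T)=O(\log^2T)$.

By Lemma 3.6, spoiled rounds and the event $\mathcal G^c$ add at most $2$ in expectation. An abstention on a negative round requires a rejection by the first filter, and an abstention on a positive round requires one by the second. Thus $\mathbb E(\mathrm{Abs}_T)\le2(A_r+2)$. For $r=0$, this is at most $C_k\log^2T/(1-2\eta)^2$. ∎

## 3.3 Rates for General Classes

**Theorem 3.10.** Fix $\eta\in(0,1/2)$ and a class with $|\mathcal F|\ge2$. Under RCN or Massart noise, and against oblivious or adaptive adversaries,
$$R_T(\mathcal F)=\begin{cases}\Theta(1)&\text{if }\mathcal F\text{ is finite},\\ \Theta(\log T)&\text{if }\mathcal F\text{ is infinite and }\operatorname{Ldim}(\mathcal F)<\infty,\\ \Theta(\log^2T)&\text{if }\operatorname{Ldim}(\mathcal F)=\infty\text{ and the star depth is finite},\\ \Omega(\sqrt T)&\text{if the star depth is infinite}.\end{cases}$$
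The constants depend on $\mathcal F$ and $\eta$.

Two more lower bounds are needed. In both, $M$ and $A$ denote a learner's worst-case expected misclassification and abstention errors under RCN and oblivious adversaries. The first is the argument of [EG26], applied to a general tree of stars.

**Lemma 3.11.** If $\mathcal F$ has infinite star depth, then $A+2M\ge\lfloor\sqrt T\rfloor/4$.

*Proof.* Put $n=\lfloor\sqrt T\rfloor$ and $s=2n$. Descend through $n$ nested stars of size $s$, choosing a uniform leaf each time, and take $f^*$ from the last leaf. Block $j$ consists of $n$ uniform draws from the $j$-th star. The point indexing its chosen leaf is *exceptional*. Leftover rounds inject a fixed point. We give the learner the current star and noiseless labels, which only helps it.

In any round of the block, with probability at least $1/4$, neither the exceptional point nor the current point has appeared earlier in the block. Given this and the learner's view, the exceptional point is uniform over the unseen points, whose number is between $2$ and $s$. Either prediction is then wrong with probability at least $1/s$.

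The expected counts in the block therefore satisfy $a_j+sm_j\ge n/4$. Some block has $m_j\le M/n$. Make it the clean block, as in Theorem 2.2. ∎

**Lemma 3.12.** Let $\mathcal F$ have infinite star number, and let $T\ge T_0(\eta)$. If $M+A\le T^{1/4}$, then $M\ge\log T/(16\kappa)-3$.

*Proof.* Put $s=\lceil\sqrt T\rceil$, $K=\frac18\log T$ and $n=\lfloor sK/\kappa\rfloor\le T$. Take points $z_1,\dots,z_s$ and hypotheses $f_0,\dots,f_s$ such that, on these points, $f_i$ differs from $f_0$ exactly at $z_i$. Let $\mathcal D$ be uniform on the points, with no injections.

For $t\le n$, the histories under $f_i$ and $f_0$ have divergence at most $K$. Lemma 2.3 gives
$$P_i(\hat y_t=f_0(z_i)\mid x_t=z_i)+2T^{1/4}P_0(\hat y_t\ne f_0(z_i)\mid x_t=z_i)\ge\tfrac12.$$
Multiply by $1/s$ and sum over $i$ and $t\le n$. This yields $sM+2T^{1/4}(M+A)\ge n/2$, and the claim follows. ∎

*Proof of Theorem 3.10.* The third case combines Theorems 2.2, 3.4 and 3.5. The fourth is Lemma 3.11.

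*Upper bounds in the first two cases.* We follow [BPS09]. If $\operatorname{Ldim}(\mathcal F)=d$, there are $N\le(T+1)^d$ experts, predicting from the points alone, such that on every sequence each $f\in\mathcal F$ agrees with some expert throughout [BPS09]. For finite $\mathcal F$, use $\mathcal F$ itself as the set of experts.

Multiply an expert's weight by $\lambda=\sqrt{\eta/(1-\eta)}$ whenever it contradicts a label, and follow an expert drawn in proportion to the weights. Let $\Phi$ be the logarithm of the ratio of the total weight to $\lambda^{\#\text{flips}}$. It starts at $\log N$ and stays nonnegative.

If a fraction $p$ of the weight contradicts $f^*$ in a round, then by Jensen's inequality $\Phi$ drops in expectation by at least $p(1-2\sqrt{\eta(1-\eta)})$. Hence $\mathbb E(\mathrm{Mis}_T)=O(\log N)$, with no abstentions.

*Lower bounds in the first two cases.* A point mass on which two hypotheses disagree gives $R_T\ge1/2$.

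Now let $\mathcal F$ be infinite with finite Littlestone dimension. Its star number is infinite, by a known Ramsey argument (compare [LKFS22]). Repeatedly choose a point $z_l$ on which the remaining class disagrees, and a label $b_l$ that leaves infinitely many hypotheses. Let $g_l$ be a hypothesis removed at this step. On an infinite subsequence, $b_l$ is constant, and so is $g_l(z_m)$ for $l<m$. This gives either an infinite star or infinitely many thresholds, and thresholds are excluded by the finite Littlestone dimension. Lemma 3.12 now gives $\Omega(\log T)$. ∎

The guarantee of [Hei25] has constant misclassification error, whereas Theorem 3.5 allows $O(\log T)$. The next result says exactly when the constant can be kept.

**Corollary 3.13.** With an unknown marginal, the guarantee $\mathbb E(\mathrm{Mis}_T)\le1$ and $\mathbb E(\mathrm{Abs}_T)=O(\log^2T)$ is attainable if and only if $\mathcal F$ has finite star number. This holds for either noise model and either kind of adversary.

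*Proof.* Necessity is Lemma 3.12. For sufficiency we use [Atm17, Theorem 2.1], which states the following. For every $n$ there is $q$ such that, if a finite bipartite graph contains neither an induced matching with $n$ edges nor its bipartite complement, then each side splits into at most $q$ parts so that no pair of parts spans an induced matching with two edges. By compactness, the same holds for infinite graphs.

Apply this to the graph joining $f$ to $x$ when $f(x)=1$. We obtain $\mathcal F=V_1\cup\dots\cup V_q$, with empty parts discarded. Among any $k>q$ points, two lie in the same part of $\mathcal X$, so $\mathrm{rk}_k(V_i)=0$. By Theorem 3.4 we may choose $k>q$ with $\mathrm{rk}_k(\mathcal F)<\infty$.

Define certificates for each $(V_i,0)$ as before. Increase $L$ by $\lceil\log q/(2\varepsilon^2)\rceil$ to account for them in Lemma 3.6. Let the filter accept exactly when the point is covered for every $i$.

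With probability at least $1-1/(2T)$, all these certificate rules are fair. The case $j=0$ of Lemma 3.7, applied to the part containing $f^*$, then shows that no positive round is accepted. The proof of Lemma 3.9 applies to each $V_i$ and gives $O(q\log^2T)$ expected rejections of clean negative rounds. The second filter is symmetric. ∎

**Remark 3.14.** For unions of intervals and for segments, both bounds of Theorem 3.5 are optimal. Misclassification error $o(\log T)$ forces $\Omega(T^{1/4})$ abstentions, by Lemma 3.12. Abstention error $o(\log^2T)$ forces $T^{1-o(1)}$ misclassifications, by Theorem 2.2.

# 4 Conclusion

## 4.1 Next Steps

- **Dependence on the noise.** For thresholds, our bounds match as $\eta\to1/2$. For positive rank, Theorem 3.5 loses further powers of $1/(1-2\eta)$, and we do not know whether they are needed.
- **Known marginals.** Corollary 2.5 covers the high-probability guarantee. It does not exclude fewer abstentions when the marginal is known and only the expected misclassification error is bounded.
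- **Infinite star depth.** Theorem 3.10 gives only a lower bound here. This case includes classes of infinite VC dimension.
- **Efficiency.** Algorithm 1 maintains $T^{O(r+1)}$ states and needs to compute ranks.

## 4.2 Conclusion

The $\log^2T$ in the threshold theorem of [Hei25] is the optimal rate under noise and an unknown marginal, for exactly the classes with infinite Littlestone dimension and finite star depth. The known marginal and the restriction to thresholds can both be removed, and the adversary may react to the noise. Constant misclassification error can be kept exactly when the star number is finite.
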